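# Limits of Thread-Pool Dimensioning in a Two-Layered Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much can be gained by sizing the thread-pools of an application server. The model is the two-layered network of Vlasiou, Zhang, Zwart and van der Mei: Poisson arrivals, exponential service times, Markovian routing among $J$ pools, and one CPU shared equally by the busy threads. Every pool keeps at least one thread. We show that on every network with load $\rho$, every static or state-dependent sizing has a mean response time of at least $1/\sqrt{8(1-\rho)}$ times the mean job size. This order is attained with two nodes. We then determine the best static performance of every network within a factor $O(J^2)$, and the worst-case losses of pool sizing within absolute constants. With two nodes, the best static pools lose at most a factor 2 against the best CPU schedule, and 2 is sharp. For fixed $J\ge3$, the worst-case loss has order $(1-\rho)^{-(J-2)/(J-1)}$, for static and dynamic pools alike. The worst-case loss of static against dynamic pools then has order $(1-\rho)^{-1/2}$. For static pools, the square-root bound extends, with a smaller constant, to general service times of finite mean.

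## I. Introduction

A request to an application server passes through several stages, each handled by its own pool of threads. The busy threads of all pools compete for one CPU. An operator can set the pool sizes, but often cannot change how the CPU is divided among threads. It is therefore natural to ask how well pool sizes can substitute for a scheduler.

Vlasiou, Zhang, Zwart and van der Mei [1] model this system as a network of multi-server nodes whose busy servers share a processor. They derive a heavy-traffic approximation of the mean response time, and suggest using their results and techniques for static and dynamic dimensioning. Their approximation is encouraging. If the bottleneck is placed at the node with the largest expected remaining work, and its pool is made small, then the work in the system is held by as few jobs as possible. This suggests that static pools are as good as any scheduler in heavy traffic. We confirm this for a fixed network, and determine how badly it fails to be uniform over networks.

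The closest rigorous work is that of Aveklouris et al. [2], who prove state-space collapse for two nodes. The single-node model is the limited processor sharing queue, for which approximations [3], [4] and diffusion-based control [5] are available. For tandems, van der Weij et al. give heuristics for the best static sizes [6] and study optimal dynamic thread assignment [7]. Scheduling the CPU directly is the preemptive form of Klimov's problem [8]. For a single server, mean response times growing only like $\log(1/(1-\rho))$ are possible for suitable job sizes [9], and this order cannot be beaten [10]. We know of no earlier worst-case guarantee for pool sizing in this network, nor of a lower bound separating it from scheduling uniformly over networks.

Our results hold at every load $\rho<1$, for pools that keep at least one thread. Service times are exponential except in Section VII.

First, no sizing, static or dynamic, on any network, brings the mean response time below order $(1-\rho)^{-1/2}$ times the mean job size (Theorem 1). The reason is that a single thread cannot be slowed down except by running many other threads beside it.

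Second, an explicit expression gives the best static performance within a factor $O(J^2)$ (Theorem 2). To this accuracy it suffices to give one pool a single thread and leave the others unlimited, or to limit none.

Third, we find the worst-case gaps between static pools, dynamic pools and schedules (Theorems 3–5). Up to absolute constants, optimally sized pools on $J$ nodes have the same worst-case loss against scheduling as unlimited pools on $J-1$ nodes. In particular, the loss is bounded for two nodes, the case tabulated in [1], and unbounded for three.

We use three known tools: the quadratic balance equations of [11], [12], the Pollaczek–Khinchine formula, and the representation of the number of jobs as an integral of workloads from [13].

Section II describes the model, and Section III collects identities and benchmarks. Section IV proves the square-root bound. Section V treats static dimensioning, and Section VI contains the worst-case comparisons. Section VII allows general job sizes, and Section VIII concludes.

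## II. Model description

Vectors are columns, $\mathbf 1$ is the all-ones vector, $e_i$ is the $i$th unit vector, and $|x|=\sum_i x_i$. Minima and inequalities of vectors are componentwise.

There are $J$ nodes. Jobs arrive at node $i$ according to a Poisson process of rate $\lambda_i\ge0$. Each visit to node $i$ requires an exponential amount of work with mean $\beta_i=1/\mu_i$. The job then moves to node $j$ with probability $p_{ij}$, or leaves with the remaining probability $p_{i0}$. We assume that $I-P$ is invertible and put
$$\gamma=(I-P^T)^{-1}\lambda,\qquad \rho_i=\gamma_i\beta_i,\qquad \tau=(I-P)^{-1}\beta .$$
Thus $\tau_i$ is the mean of the total remaining work $T_i$ of a job at node $i$. We assume that all $\rho_i>0$ and that $\rho=\sum_i\rho_i<1$. We write
$$r=(\rho_1,\dots,\rho_J)^T,\qquad \sigma_k=\rho_1+\dots+\rho_k,\qquad \varepsilon=1-\rho,\qquad w=r^T\tau/\varepsilon .$$

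**Definition 1.** A *schedule* assigns CPU shares $R_i(x)\ge0$ to each state $x\in\mathbb Z_+^J$, with $R_i(x)=0$ if $x_i=0$, and $|R(x)|=1$ if $x\ne0$. A *pool policy* is a schedule of the form
$$R_i=z_i/Z,\qquad z_i=\min\{x_i,K_i(x)\},\qquad Z=|z|,$$
where $K_i(x)\in\{1,2,\dots,\infty\}$. It is *static* if $K$ does not depend on $x$.

Static pool policies are the model of [1]. A dynamic pool policy may suspend busy threads. A rule that leaves a nonempty node without any thread counts as a schedule, but not as a pool policy. We let $q=x-z$ count the waiting jobs. Ratios with denominator $Z$ are zero in the empty state.

Under every schedule, the busy periods are those of one stable $M/PH/1$ queue. Their length and their number of arrivals have all moments. Hence the queue-length process has a unique stationary law, which has all moments. Let $X$ have this law, and put $N=E|X|$. By Little's law, the response time $V$ and the total job size $S$ satisfy
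$$E[V]/E[S]=N/\rho .$$

Let $N_{\rm sch}$, $N_{\rm dyn}$ and $N_{\rm st}$ be the infima of $N$ over schedules, pool policies and static pool policies. Taking every $K_i=\infty$ gives processor sharing (PS), for which $N=\rho/\varepsilon$ [14]. Thus
$$N_{\rm sch}\le N_{\rm dyn}\le N_{\rm st}\le N_{\rm PS}=\rho/\varepsilon .$$
In lower bounds on these infima we may therefore assume $N\le1/\varepsilon$. Infinite pools are only a convenience. Replacing $\infty$ by $k$ does not affect busy periods with at most $k$ arrivals, so by dominated convergence finite pools give the same infima.

In this notation, the approximation of [1] is
$$N\approx(1-p_d)\frac{\rho}{\varepsilon}+p_d\frac{w}{\tau_b},\qquad p_d=\rho^{K_b\rho/\rho_b},\tag{1}$$
where the bottleneck $b$ is the unique minimizer of $K_i/\rho_i$.

## III. Steady-state identities and benchmarks

### A. Balance equations

Put $B=(I-P^T)\operatorname{diag}(\mu)$ and $D=\operatorname{diag}(r)$, so that $\lambda=Br$. For a vector $v$, write $\bar v=B^Tv$. Then
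$$\bar v_i=\mu_i\big(v_i-(Pv)_i\big),\qquad \bar v^Tr=\lambda^Tv,\qquad \bar\tau=\mathbf 1 .$$
For $\theta>0$, define
$$\phi_i=E[e^{-\theta T_i}],\qquad u=\mathbf 1-\phi,\qquad \psi=r^Tu,\qquad f(x)=\prod_i\phi_i^{x_i}.$$
The next lemma records the equations of [11], [12] and the Pollaczek–Khinchine formula in the form we need.

**Lemma 1.** *Under every schedule, $E[R]=r$, and for every symmetric matrix $Q$,*
$$E\big[X^TQB(R-r)\big]=\operatorname{tr}(QBD).\tag{2}$$
*Moreover,*
$$E[1-f(X)]=\psi/(\varepsilon+\psi).\tag{3}$$

*Proof.* The generator $\mathcal L$ has bounded rates and jumps. So $E[\mathcal LF(X)]=0$ for every $F$ of polynomial growth. Since $\mathcal Lx=B(r-R)$, we get $E[R]=r$, and hence $P(X=0)=\varepsilon$.

Next,
$$\mathcal L(x^TQx)=2x^TQB(r-R)+\operatorname{tr}(Q\Sigma),$$
where $\Sigma$ is the sum of $\Delta\Delta^T$ over the jumps $\Delta$, weighted by their rates. By $E[R]=r$ and the traffic equations, $E[\Sigma]$ has diagonal entries $2\gamma_i(1-p_{ii})$ and off-diagonal entries $-\gamma_ip_{ij}-\gamma_jp_{ji}$. That is, $E[\Sigma]=BD+DB^T$, which gives (2).

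Finally, $(\mu_i+\theta)\phi_i=\mu_i\big(p_{i0}+(P\phi)_i\big)$. This gives $\bar u=\theta\phi$ and
$$\mathcal Lf=\big(\theta1_{\{x\ne0\}}-\lambda^Tu\big)f=\theta\big(1_{\{x\ne0\}}-\rho+\psi\big)f .$$
Taking expectations yields $(\varepsilon+\psi)E[f]=\varepsilon$. ∎

Taking $Q=vg^T+gv^T$ in (2), and then $g=v$, gives
$$E\big[(v^TX)\,\bar g^T(R-r)\big]+E\big[(g^TX)\,\bar v^T(R-r)\big]=\sum_i\rho_i(v_i\bar g_i+g_i\bar v_i),\tag{4}$$
$$E\big[(v^TX)(\bar v^TR-\lambda^Tv)\big]=\sum_i\rho_iv_i\bar v_i.\tag{5}$$
With $v=\tau$, we see that the workload $W=\tau^TX$ has mean $w$. Hence every schedule satisfies
$$E[X_i]\le w/\tau_i,\qquad N\ge w/\max_i\tau_i,\qquad N\ge\rho.\tag{6}$$
Under a pool policy, $1_{\{X_j>0\}}\le\sqrt{ZR_j}$. The Cauchy–Schwarz inequality therefore gives
$$P(X_j>0)^2\le\rho_jE[Z].\tag{7}$$

### B. One pool with a single thread

All our upper bounds on $N_{\rm st}$ use either PS or the following configuration.

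**Proposition 1.** *Let $J\ge2$, let $b$ be any node, and put $\sigma=\rho-\rho_b$. Then*
$$N_{\rm st}\le\frac{2\sigma}{1-\sigma}+\frac{w}{\tau_b}.$$
*If $\rho_b\ge\varepsilon$, the bound holds for $K_b=1$ with all other pools infinite. Otherwise it holds for PS.*

*Proof.* If $\rho_b<\varepsilon$, then $\sigma/\varepsilon\le2\sigma/(1-\sigma)$. Also $\rho_b/\varepsilon\le w/\tau_b$. Adding these proves the claim for PS.

Now let $\rho_b\ge\varepsilon$. Let $A$ be the set of other nodes, and put
$$n=|X_A|,\qquad c=(\mu_bp_{bj})_{j\in A},\qquad C=B_{AA}-\lambda_A\mathbf 1^T .$$
The matrix $C$ is suggested by the time change that turns PS into a branching process [15]; see also [2]. Its off-diagonal entries are nonpositive. The positive vector $v=(I-P_{AA})^{-1}\beta_A$ satisfies
$$v^TC=(1-\lambda_A^Tv)\mathbf 1^T\ge\varepsilon\mathbf 1^T.$$
Hence $\exp(-Ct)$ is entrywise nonnegative and decays exponentially. The matrix
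$$Q=\int_0^\infty\exp(-C^Tt)\,\mathbf 1\mathbf 1^T\exp(-Ct)\,dt$$
is therefore symmetric and entrywise nonnegative, and $QC+C^TQ=\mathbf 1\mathbf 1^T$.

Apply (2) to $Q$, extended by zeros in row and column $b$. For $X\ne0$ we have $R_A=X_A/Z$ and
$$\big(B(R-r)\big)_A=CR_A-(\lambda_A+c)R_b .$$
Also $X_A^TQCX_A=n^2/2$ and $(QC)_{ii}=1/2$. So (2) becomes
$$E[n^2/Z]=\sigma+2r_A^TQ\lambda_A+2E[R_bX_A]^TQ(\lambda_A+c).$$
Since $R_bX_A=z_bR_A\le R_A$, the right side is at most $\sigma+2r_A^TQ(2\lambda_A+c)$.

The assumption $\rho_b\ge\varepsilon$ says that $\rho_b\ge(1-\sigma)/2$. Therefore
$$Cr_A=(1-\sigma)\lambda_A+\rho_bc\ \ge\ \tfrac12(1-\sigma)(2\lambda_A+c).$$
As $r_A^TQCr_A=\sigma^2/2$, we obtain $E[n^2/Z]\le\sigma+2\sigma^2/(1-\sigma)$. Finally, $Z\le n+1$ and $E[n/Z]=\sigma$, so
$$E[n]\le E[n^2/Z]+\sigma\le2\sigma/(1-\sigma).$$
Adding $E[X_b]\le w/\tau_b$ completes the proof. ∎

If $b$ maximizes $\tau$, then (6) gives $N_{\rm st}\le N_{\rm sch}+2/\rho_b$. So when the arrival rates of a fixed network are scaled up to $\rho=1$, we have $N_{\rm st}/N_{\rm sch}\to1$, as (1) suggests.

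### C. The best schedule

**Proposition 2.** *The nodes can be numbered so that $\tau_J=\max_i\tau_i$ and*
$$N_{\rm sch}\ge\frac14\sum_{k=1}^J\frac{\rho_k}{1-\sigma_k}.$$

*Proof.* As in [13], we write $|X|$ as an integral of workloads by means of a stopping problem. For a set $A$ of nodes, follow a job from node $i$ until it leaves the network or reaches a node outside $A$. Let $v_i^A$ be the expected work it receives, and $s_i^A$ the probability that it reaches such a node. For $i\notin A$, these are 0 and 1.

For $t\ge0$, let $y(t)$ solve
$$y=\min\{\mathbf 1,\ t\beta+Py\}.$$
Since $P\tau<\tau$, the right side is a contraction in the $\tau$-weighted maximum norm, so there is a unique solution. The equation gives $y\le tv^A+s^A$ for every $A$, with equality for $A(t)=\{i:y_i(t)<1\}$. Thus each $y_i$ is concave and piecewise linear, and it increases from 0 until it reaches 1. Also $y(t)\le t\tau$, with equality when $t\le1/\max_i\tau_i$.

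Apart from finitely many $t$, we have $y'=\beta+Py'$ on $A(t)$ and $y'=0$ elsewhere. So $y'(t)=v^{A(t)}$. The vector $v=v^{A(t)}$ has $\bar v_i=1$ on $A(t)$, while $\bar v_i\le0$ and $v_i=0$ elsewhere. In particular $\bar v^TR\le1$. With $a(t)=\lambda^Tv\le\rho$, equation (5) gives $(1-a(t))E[v^TX]\ge r^Tv$. Integrating over $t$,
$$N=\int_0^\infty E[y'(t)^TX]\,dt\ \ge\ \sum_k\rho_k\int_0^\infty\frac{y_k'(t)}{1-a(t)}\,dt.\tag{8}$$

Fix $t>0$ and let $L=\{j:y_j(t)\le1/2\}$. We claim that
$$\rho-a(t)\le2\sum_{j\notin L}\rho_j.\tag{9}$$
Put $\tilde y=\min\{y,\mathbf 1/2\}$. The $j$th entry of $(I-P)\tilde y$ is at least $t\beta_j$ for $j\in L$, and is nonnegative otherwise. Multiply by $(I-P)^{-1}\ge0$. This shows that, from any node, the expected future work of a job at nodes of $L$ is at most $1/(2t)$. A job at a node $i\notin A(t)$ has $\tau_i\ge y_i/t=1/t$. So at least half of its expected future work is done outside $L$. Now $\rho-a(t)$ is the load formed by the work that jobs receive from their first visit outside $A(t)$ onwards. This proves (9).

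Define $t_k$ by $y_k(t_k)=1/2$, and number the nodes so that $t_1\ge\dots\ge t_J$. Every $t_k$ is at least $1/(2\max_i\tau_i)$, with equality at a maximizer of $\tau$. So such a node can be placed last. For $t<t_k$, the set $L$ contains $1,\dots,k$, and (9) gives $1-a(t)\le2(1-\sigma_k)$. Restricting the $k$th integral in (8) to $(0,t_k)$ proves the result. ∎

The following networks show that Proposition 2 loses at most its factor 4 in the worst case. A network is *separated* if $P=0$ and $\beta_k=M^k$. We keep its loads fixed and let $M\to\infty$.

**Lemma 2.** *In a separated network,*
$$N_{\rm sch}\le\sum_{k=1}^J\frac{\rho_k}{1-\sigma_k}+o(1).$$
*Moreover, uniformly over schedules with $N\le1/\varepsilon$,*
$$P(X_J>0)\ge\frac{\rho_J}{\rho_J+\varepsilon}-o(1).$$

*Proof.* Give preemptive priority to nodes of lower index. Nodes $1,\dots,k$ then form a network of their own. By (6), $\beta_kE[X_k]\le\sum_{j\le k}\rho_j\beta_j/(1-\sigma_k)$, which gives the first claim.

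For the second, take $\theta=M^{1/2-J}$. Since $u_k=\theta\beta_k/(1+\theta\beta_k)$, we have $\psi\to\rho_J$ and
$$1-f(X)\le1_{\{X_J>0\}}+M^{-1/2}|X|.$$
Now apply (3). ∎

## IV. A square-root barrier

Take a separated network with $1-\sigma_k=\varepsilon^{k/J}$. By Lemma 2, a schedule achieves
$$N\le J(\varepsilon^{-1/J}-1)+o(1),\tag{10}$$
which is close to $\log(1/\varepsilon)$ for large $J$. Thread-pools cannot achieve this on any network when $\varepsilon$ is small.

**Theorem 1 (Square-root barrier).** *For every network and every pool policy,*
$$E[V]\ge\frac{E[S]}{\sqrt{8(1-\rho)}}.$$
*For every $\rho\in(0,1)$, some two-node network with static pools has $E[V]\le3E[S]/\sqrt{1-\rho}$.*

*Proof.* For $\rho\le1/2$, the lower bound follows from $N\ge\rho$. Let $\rho>1/2$. As $\theta$ runs through $(0,\infty)$, $\psi$ increases continuously from 0 to $\rho$. By (3), we can choose $\theta$ so that
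$$\psi=\varepsilon,\qquad E[1-f(X)]=1/2.\tag{11}$$
Every nonempty node has a busy thread, so $X_i\le|X|z_i\le|X|^2R_i$. Therefore
$$1-f(X)\le u^TX\le|X|^2\,u^TR .$$
Since $0\le f\le1$ and $E[u^TR]=\psi$, Hölder's inequality gives
$$\tfrac12\le E\big[(1-f(X))^{1/3}\big]\le N^{2/3}\varepsilon^{1/3}.$$
Thus $N\ge(8\varepsilon)^{-1/2}$, which implies the lower bound.

For the upper bound, take a separated network with $r=(1-\sqrt\varepsilon,\ \sqrt\varepsilon-\varepsilon)^T$. Proposition 1 with $b=2$ gives $N\le3(\varepsilon^{-1/2}-1)+o(1)$. For large $M$ this is less than $3\rho/\sqrt\varepsilon$. ∎

## V. Static dimensioning at every load

One cannot obtain uniform results by bounding the relative error of (1), because that error is unbounded at every fixed load.

**Example.** Take $P=0$, $r=(\rho-1/M,\ 1/M)^T$, $\beta=(1,M^2)^T$ and $K=(\lceil2/\varepsilon\rceil,1)$. For large $M$, node 1 is the unique bottleneck. As $M\to\infty$, $p_d$ has a positive limit and $w\sim M/\varepsilon$, so (1) tends to infinity. However, (5) with $v=e_1$ gives
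$$(1-\rho_1)E[X_1]=\rho_1+E[X_1R_2]\le2+E[X_1]/K_1 .$$
Hence $E[X_1]\le4/\varepsilon$, while $E[X_2]\le w/M^2\to0$.

Nevertheless, (1) points to the right candidates. It is affine in $p_d$, so it favors either no limits or a bottleneck with one thread. Define
$$\Phi=\min\left\{\frac{\rho}{1-\rho},\ \min_i\Big(\frac1{\rho_i}+\frac{w}{\tau_i}\Big)\right\}.$$
Here $1/\rho_i$ is the number of busy threads needed to slow one thread to speed $\rho_i$. The term $w/\tau_i$ is the number of jobs needed to hold the workload at node $i$.

**Theorem 2 (Best static pools).** *For every network,*
$$\frac{\Phi}{12J^2}\le N_{\rm st}\le2\Phi .$$
*If the minimum in $\Phi$ is attained at node $i$, the upper bound holds for $K_i=1$ with all other pools infinite. Otherwise it holds for PS.*

The lower bound rests on two inequalities for the numbers $\kappa_j=\rho_j/K_j$. The first says that some pool must be small if the system is to hold few jobs. The second says that small pools must hold a substantial part of the workload.

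**Lemma 3.** *Consider static pools with $\rho>1/2$, and choose $\theta$ as in (11). Then*
$$\frac1{4N}\le\varepsilon+\sum_j\kappa_j,\tag{12}$$
$$\max_j\kappa_j\le2\varepsilon+\sum_j\kappa_j\min\{1,\ \tau_jN/w\}.\tag{13}$$

*Proof.* If $q_j>0$, then $1/Z=R_j/K_j$. Since $1-f(X)\le u^Tz+\sum_j1_{\{q_j>0\}}$, we get
$$E\big[(1-f(X))/Z\big]\le\varepsilon+\sum_j\kappa_j.$$
Then (12) follows from
$$\tfrac14\le\Big(E\sqrt{1-f(X)}\Big)^2\le E[Z]\,E\big[(1-f(X))/Z\big].$$

For (13) we estimate $E[W/Z]$ from both sides. Let $g^j=(I-P)^{-1}\beta_je_j$, so that $\bar g^j=e_j$. Its entry $g_k^j$ is the expected future work at node $j$ of a job now at node $k$. Thus $g^j\le\tau$. Also $g^j=g_j^jh^j$, where $h_k^j$ is the probability of ever visiting $j$ from $k$, with $h_j^j=1$. The variable $H_j=(h^j)^TX$ satisfies
$$X_j\le H_j\le|X|,\qquad \tau_jH_j\le W .$$

Equation (5) with $v=g^j$ gives $E[H_j(R_j-\rho_j)]=\rho_j$. Equivalently,
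$$E[(H_j-1)R_j]=\rho_jE[H_j].$$
Whenever $R_j>0$ we have $q_j\le H_j-1$. Hence $E[q_j/Z]=E[q_jR_j]/K_j\le\kappa_jE[H_j]$. Since $W/Z=\tau^TR+\tau^Tq/Z$, it follows that
$$E[W/Z]\le\varepsilon w+\sum_j\kappa_j\min\{w,\ \tau_jN\}.\tag{14}$$

Now let $b$ be any node with $K_b<\infty$. Apply (4) with $v=\tau$ and $g=g^b$. The right side is nonnegative. The second term on the left equals $\varepsilon E[(g^b)^TX]\le\varepsilon w$. Therefore
$$(\rho_b-\varepsilon)w\le E[WR_b]\le K_bE[W/Z].$$
Dividing by $K_bw$ and using $K_b\ge1$ gives $\kappa_b\le\varepsilon+E[W/Z]/w$. Together with (14), this proves (13). ∎

*Proof of Theorem 2.* For $J=1$, all policies coincide and $N=\Phi$. Let $J\ge2$. If the minimum in $\Phi$ is attained at node $i$, then $\rho_i>\varepsilon$. Proposition 1 then gives $N\le2/\rho_i+w/\tau_i\le2\Phi$. Otherwise PS has $N=\Phi$.

For the lower bound, fix any static pools. If $\rho\le1/2$, then $\Phi\le2\rho\le2N$. Let $\rho>1/2$ and put $\kappa=\max_j\kappa_j$.

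If $\kappa\le4\varepsilon$, then (12) gives $\Phi\le1/\varepsilon\le20JN\le12J^2N$.

If $\kappa>4\varepsilon$, then (12) gives $1/\kappa\le5JN$. By (13), some node $j$ satisfies
$$\kappa_j\min\{1,\ \tau_jN/w\}\ge\frac{\kappa}{2J}.$$
Since $\kappa_j\le\rho_j$, this yields $1/\rho_j\le2J/\kappa\le10J^2N$. Since $\kappa_j\le\kappa$, it also yields $w/\tau_j\le2JN$. So again $\Phi\le12J^2N$. ∎

## VI. Worst-case performance of thread-pools

In this section, $\sup$ is taken over all networks with at most $J$ nodes and load $\rho$.

### A. Pools against schedules

For $d\ge1$, define
$$\Gamma_d(\rho)=\frac1d\sum_{k=0}^{d-1}(1-\rho)^{-k/d}=\frac{\rho/\varepsilon}{d(\varepsilon^{-1/d}-1)}.$$
The first form shows that $\Gamma_d\ge1$ and that it is nondecreasing in $\rho$. The second shows that it increases with $d$, to the limit $\rho/(\varepsilon\log(1/\varepsilon))$.

**Theorem 3 (Dimensioning is worth one node).** *For all $J\ge2$ and $\rho\in(0,1)$,*
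$$\Gamma_J(\rho)\le\sup\frac{N_{\rm PS}}{N_{\rm sch}}\le4\,\Gamma_J(\rho),$$
$$\tfrac16\,\Gamma_{J-1}(\rho)\le\sup\frac{N_{\rm dyn}}{N_{\rm sch}}\le\sup\frac{N_{\rm st}}{N_{\rm sch}}\le9\,\Gamma_{J-1}(\rho).$$

For fixed $J\ge3$, we have $\Gamma_{J-1}(\rho)\sim(1-\rho)^{-(J-2)/(J-1)}/(J-1)$ as $\rho\to1$.

*Proof.* All ratios equal 1 for a single node, and $\Gamma_d$ increases with $d$. So for the upper bounds we may assume exactly $J$ nodes. Number them as in Proposition 2. With $\sigma_0=0$, we have
$$1+\frac{\rho_k}{1-\sigma_k}=\frac{1-\sigma_{k-1}}{1-\sigma_k}.$$
The arithmetic–geometric mean inequality therefore gives, for every $d\le J$,
$$4N_{\rm sch}\ge d\big((1-\sigma_d)^{-1/d}-1\big)\ge\frac{\sigma_d}{(1-\sigma_d)\,\Gamma_d(\rho)}.$$
The case $d=J$ is the upper bound for PS. The case $d=J-1$, together with (6) and Proposition 1 for $b=J$, gives $N_{\rm st}\le(8\Gamma_{J-1}(\rho)+1)N_{\rm sch}$.

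The lower bound for PS follows from (10). The lower bound for pools is trivial for $\rho\le1/2$, since then $\Gamma_{J-1}\le2$. Let $\rho>1/2$ and $d=J-1$. Take the separated network with
$$1-\sigma_k=(2\varepsilon)^{k/d}\quad(k\le d),\qquad \rho_J=\varepsilon .$$
By Lemma 2, we have $P(X_J>0)\ge1/2-o(1)$ whenever $N\le1/\varepsilon$. Then (7) gives $N_{\rm dyn}\ge1/(4\varepsilon)-o(1)$.

Lemma 2 also gives $N_{\rm sch}\le\ell+1+o(1)$, where $\ell=d((2\varepsilon)^{-1/d}-1)>0$. Moreover,
$$d(\varepsilon^{-1/d}-1)=\ell+d(2^{1/d}-1)(2\varepsilon)^{-1/d}\ge\ell+\log2\ge(\ell+1)\log2 .$$
Letting $M\to\infty$, the supremum is at least $\frac{\log2}{4}\Gamma_d(\rho)\ge\frac16\Gamma_d(\rho)$. ∎

For two nodes we can find the best constant.

**Theorem 4 (Two nodes).** *Every two-node network satisfies $N_{\rm st}\le2N_{\rm sch}$. No smaller constant is valid at all loads, even with $N_{\rm dyn}$ in place of $N_{\rm st}$.*

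*Proof.* Self-loops can be absorbed into the service rates, so assume $p_{11}=p_{22}=0$. Number the nodes so that $\alpha=\tau_1/\tau_2\le1$. Put $a=\lambda_1\beta_1\le\rho$ and $h=\mu_2p_{21}\beta_1$. From $E[W]=w$, and from (5) with $v=\beta_1e_1$, every schedule satisfies
$$N=\frac w{\tau_2}+(1-\alpha)E[X_1],\qquad(1-a)E[X_1]=\rho_1+(1+h)E[X_1R_2].\tag{15}$$
Hence
$$N_{\rm sch}\ge N_0:=\frac{w}{\tau_2}+\frac{(1-\alpha)\rho_1}{1-a}.$$

For $K=(\infty,1)$ we have $X_1R_2\le R_1$, and so
$$N\le N_0+\frac{(1-\alpha)\rho_1}{1-a}+\frac{(1-\alpha)h\rho_1}{1-a}.$$
Since $\tau_2-\tau_1\le\beta_2$ and $h\le\tau_1/\beta_2$, we have $(1-\alpha)h\le\alpha$. The last term is therefore at most $\alpha\rho_1/\varepsilon\le w/\tau_2$. This proves $N\le2N_0$.

For sharpness, fix a small $\delta>0$. Take the separated network with $r=(1-\delta^2,\ \delta^2-\delta^3)^T$, so that $h=0$ and $1-a=\delta^2$. Lemma 2 gives $N_{\rm sch}\le\delta^{-2}+\delta^{-1}+o(1)$. Under any pool policy,
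$$X_1R_2\ge z_1z_2/Z\ge R_11_{\{X_2>0\}}=1_{\{X_2>0\}}-R_2 .$$
Lemma 2 and (15) now give $\delta^2N_{\rm dyn}\ge2-3\delta-o(1)$. Let $M\to\infty$ and then $\delta\to0$. ∎

### B. Static against dynamic pools

By Theorem 4, resizing gains at most a factor 2 with two nodes. With a third node it can gain as much as Theorem 1 allows. In our example, the third node receives rare but very long jobs. Static pools must always be large enough to cope with such a job, while dynamic pools need to grow only when one is present.

**Theorem 5 (Value of resizing).** *For all $J\ge3$ and $\rho\in(0,1)$,*
$$\frac1{60\sqrt{1-\rho}}\le\sup\frac{N_{\rm st}}{N_{\rm dyn}}\le\sqrt{\frac8{1-\rho}}.$$

*Proof.* The upper bound follows from $N_{\rm st}\le\rho/\varepsilon$ and Theorem 1. The lower bound is trivial for $\rho\le1/2$. Fix $\rho>1/2$, put $\delta=\sqrt\varepsilon$, and take
$$P=0,\qquad r=(1-\delta,\ \delta-\varepsilon-M^{-4},\ M^{-4})^T,\qquad\beta=(1,M,M^6)^T,$$
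where the integer $M$ tends to infinity. Then $w\sim M^2/\varepsilon$. So $\tau_1/w$, $\tau_2/w$ and $w/\tau_3$ all tend to zero.

Consider static pools with $N\le1/\varepsilon$. We have $\kappa_1,\kappa_2\le1$ and $\kappa_3\le M^{-4}$. Hence (13) gives $\kappa_1,\kappa_2\le2\varepsilon+o(1)$, uniformly in $K$. By (12),
$$N_{\rm st}\ge\frac1{20\varepsilon}-o(1).\tag{16}$$

Now use $K=(\infty,1,1)$ when $X_3=0$, and $K=(\infty,M,1)$ when $X_3>0$. Put $\pi=P(X_3>0)$ and $U=X_1+MX_2$. Equation (5) with $v=(1,M,0)^T$ gives
$$(\varepsilon+\rho_3)E[U]=\rho_1+M\rho_2+E[UR_3].$$
When $X_3>0$, we have $R_3=1/Z$, $X_1\le Z$ and $X_2/Z\le1+X_2/M$. So $UR_3\le(1+M)1_{\{X_3>0\}}+U/M$, and
$$(\varepsilon-1/M)E[U]\le1+M\delta+(1+M)\pi.\tag{17}$$
In particular $E[U]=O(M)$. Since $Z\le U+1$, inequality (7) gives $\pi^2=O(M^{-3})$. Thus $M\pi\to0$. Returning to (17), we get
$$E[X_2]\le E[U]/M\le1/\delta+o(1).$$

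Next, $X_1(R_2+R_3)\le z_2+z_3\le1+M1_{\{X_3>0\}}$. So (5) with $v=e_1$ gives
$$\delta E[X_1]=\rho_1+E[X_1(R_2+R_3)]\le2+M\pi .$$
Finally, $E[X_3]\le w/\tau_3\to0$. Altogether $N_{\rm dyn}\le3/\delta+o(1)$, and comparison with (16) completes the proof. ∎

## VII. Extension to general job sizes

Approximation (1) is also proposed in [1] for general service times. For static pools, the square-root barrier survives in that setting. Assume now that the work required by a visit to node $j$ is a positive random variable $\xi_j$ with finite mean $\beta_j$, drawn independently of everything else. Threads are assigned in order of arrival at each node, and are kept until the visit ends. The system still regenerates when it empties, so it has a stationary version.

**Theorem 6.** *Under these assumptions, every static choice of pools satisfies*
$$E[V]\ge\frac{E[S]}{\sqrt{12(1-\rho)}}.$$

*Proof.* As before, we may assume $\rho>1/2$. Let $\varphi(t)=1-e^{-\theta t}$. Let $T_j'$ be the work a job needs after a visit to node $j$, which is independent of $\xi_j$. Put
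$$u_j=E[\varphi(\xi_j+T_j')],\qquad\psi=|\lambda|\,E\int_0^S\varphi(t)\,dt=\sum_j\gamma_jE\int_0^{\xi_j}\varphi(t+T_j')\,dt .$$
By concavity, the last integral is at least $\frac12\xi_j\varphi(\xi_j+T_j')$. Given $T_j'$, both factors increase with $\xi_j$, so their covariance is nonnegative. Hence $r^Tu\le2\psi$.

The total remaining work $\mathcal W$ of all jobs is the workload of an $M/G/1$ queue. The Pollaczek–Khinchine formula [16] states that $E[\varphi(\mathcal W)]=\psi/(\varepsilon+\psi)$. Choose $\theta$ so that $\psi=\varepsilon$.

Let $G$ be the average of $\varphi(\text{total remaining work})$ over the $Z$ jobs in service, with $G=0$ if there are none. Each of these jobs is served at rate $1/Z$. So a job of size $S$ contributes $\int_0^S\varphi(t)\,dt$ to the time integral of $G$. The renewal-reward theorem gives $E[G]=\psi$, and likewise $E[R]=r$.

Let $F$ be the conditional expectation of $\varphi(\mathcal W)$ given $X$ and the total remaining work of each job in service. Then $0\le F\le1$ and $E[F]=1/2$. The remaining requirements of waiting jobs have not influenced the past. So a job waiting at node $j$ has conditional remaining work distributed as $\xi_j+T_j'$. As $\varphi$ is subadditive,
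$$F\le ZG+u^Tq\le ZG+(|X|-Z)Z\,u^TR\le|X|^2\big(G+\tfrac14u^TR\big).$$
The last factor has mean at most $3\varepsilon/2$. Hölder's inequality gives
$$\tfrac12\le E[F^{1/3}]\le N^{2/3}(3\varepsilon/2)^{1/3},$$
so $N\ge(12\varepsilon)^{-1/2}$. ∎

## VIII. Concluding remarks

For a fixed Markovian network in heavy traffic, static pools are asymptotically as good as any schedule. Uniformly over networks and loads, they are within a constant factor only when there are at most two nodes. Beyond that there are two distinct losses. Rare long jobs force static pools to be too large, and resizing can remove this loss. The last thread of a pool cannot be slowed down cheaply, and resizing cannot remove that one.

Our worst-case examples use widely separated service times. For a given network, Theorem 2 indicates what static pools can achieve. We do not know whether its factor $J^2$ can be replaced by an absolute constant. Apart from the factor 2 in Theorem 4, we have not optimized the constants. We also leave open whether Theorem 2 has an analogue for general job sizes.
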